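\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimax approach to mean-variance portfolio optimization:\\ the Gaussian error law is optimal near the critical point\\ for scale-mixture factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean-variance optimization for $N$ assets with known expected returns, whose fluctuations are an unknown invertible linear mixture of $N$ i.i.d.\ factors. Given $T$ observations with $N/T\to r<1$, the sample portfolio has $1/(1-r)$ times the optimal variance. We ask whether an investor who knows that the factors are non-Gaussian can do better. For every Gaussian scale mixture with finite fourth moment we prove that there is an $r_*<1$, depending on the law, such that for $r_*<r<1$ the minimax error over all estimators is exactly $1/(1-r)$. Thus, on a whole interval below the critical point and uniformly over mixing matrices, the non-Gaussian structure brings no gain at leading order, and neither does regularization. The restriction on $r$ is necessary: when $r$ is smaller than the atomic mass of the factor law, the optimal variance can be attained asymptotically.
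\end{abstract}

\section{Introduction}

Markowitz's rule \cite{Mark} needs a covariance matrix, and in a large market this matrix has to be estimated from a time series not much longer than the number of assets. The resulting loss is measured by the ratio $q_0$ of the true variance of the estimated portfolio to the smallest attainable variance \cite{PK}. Varga-Haszonits, Caccioli and Kondor \cite{VCK} computed it for Gaussian returns by the replica method. With $N$ assets, $T$ observations and $N/T\to r<1$, the portfolio built on the sample covariance matrix has $q_0\to1/(1-r)$, whatever the true covariance. They conjectured that the critical point $r=1$ persists for other distributions, suggested that the Gaussian value bounds the error in less idealized markets from below, and pointed to regularization as a cure.

Much is known about the sample portfolio beyond the Gaussian case. The same limit holds when the returns are linear mixtures of i.i.d.\ factors with enough moments \cite{BMP,BPS}. El Karoui \cite{EK} showed that, among elliptical laws, the Gaussian gives the least underestimation of risk. These results concern one estimator, which sees only second moments. Shrinkage improves on it \cite{FM,BPS} by an amount that depends on how close the true optimum is to the shrinkage target.

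Exact lower bounds for \emph{all} estimators come from the equivalence with linear regression \cite{KM}. Mourtada \cite{Mou} proved that least squares is minimax for every design when the noise is Gaussian and independent of the design, with risk essentially at least $r/(1-r)$. Here the role of the noise is played by the return of the optimal portfolio. If the factors are independent and non-Gaussian, then by Cram\'er's theorem no portfolio has a Gaussian return, and this argument is lost. With non-Gaussian noise least squares can in fact be beaten in high dimension \cite{BBEY}, and the lower bound of \cite{DM} for M-estimators is smaller by a factor equal to the Fisher information. Moreover, a number of observations linear in $N$ already suffices to estimate the individual factors \cite{AY}. One might therefore expect non-Gaussian factors to allow some gain at every $r$.

We show that they do not. Suppose that the factor law is a Gaussian scale mixture with finite fourth moment, such as a Student law with more than four degrees of freedom, a Laplace law or a Bernoulli--Gaussian law, and that the expected returns are known. Then $1/(1-r)$ is the exact minimax error for all $r$ in an interval $(r_*,1)$ (Theorem~\ref{main}). The law may be arbitrarily far from Gaussian, and the estimator may know it and use unlimited computation. For these laws the critical point, the critical index and the whole error curve near $r=1$ therefore belong to the estimation problem itself. An example with atoms shows that $r_*$ cannot be chosen independently of the law (Proposition~\ref{atoms}).

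The proof constructs a least favourable family of mixing matrices. A triangular mixing conceals a block of $T-N$ factors, except for its projection on a subspace of dimension $2(T-N)$. Near the critical point this projection is a Gaussian matrix plus a weak remainder, and a random rotation of the block conceals the remainder too. The second step is related to the universal phase of extensive-rank matrix denoising conjectured by Barbier, Camilli, Ko and Okajima \cite{BCKO}. Our proof of it combines Lindeberg's replacement method \cite{Cha}, the second moment method for spiked matrices \cite{PWBM}, and an entropy estimate of Polyanskiy and Wu \cite{PW}.

Sec.~2 sets up the problem and states the results. Sec.~3 proves the lower bound and then treats the example. Sec.~4 is a summary.

\section{The Markowitz problem as a minimax problem}

Let $z$ be a random variable with mean $0$, variance $1$ and finite fourth moment, and let $Z$ be an $N\times T$ matrix of independent copies of $z$. The observed centred returns are
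\[
X=DZ,\qquad \Sigma=DD^\top ,
\]
where $D$ is an unknown invertible matrix. The feasible set $\mathcal W\subset\R^N$ is a known affine subspace of codimension one or two that does not contain $0$. This covers the budget constraint, with or without a constraint on the known expected return. An estimator is a measurable, possibly randomized, map $X\mapsto\hat w\in\mathcal W$, and its error is
\[
q_0=\frac{\hat w^\top\Sigma\hat w}{\min_{w\in\mathcal W}w^\top\Sigma w}.
\]

\begin{theorem}\label{main}
There is an absolute constant $\eta>0$ with the following property. Suppose that
\begin{equation}\label{hyp}
z\overset{d}{=}y+\sqrt\tau\,g,\qquad 0\le\tau\le b,\qquad (y,\tau)\overset{d}{=}(-y,\tau),\qquad \E y^4\le\eta^2,
\end{equation}
where $b<\infty$ and $g$ is standard normal and independent of $(y,\tau)$. Then there is an $r_*<1$, depending only on the law of $z$, such that if $N/T\to r\in(r_*,1)$, then
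\[
\sup_{\hat w}\ \inf_D\ \P(q_0\le q)\longrightarrow0\qquad\text{for every } q<\frac1{1-r}.
\]
The sample portfolio has $q_0\to1/(1-r)$ in probability, uniformly in $D$.
\end{theorem}

Every scale mixture $z=\sqrt{\upsilon}\,g$ with $\E\upsilon=1$ and $\E\upsilon^2<\infty$ satisfies \eqref{hyp}. Take $\tau=\min(\upsilon,b)$ and $y=\sqrt{(\upsilon-b)_+}\,g'$, with $g'$ another standard normal and $b$ large. Since an estimator may discard observations, the theorem also shows that under \eqref{hyp} no finite error can be guaranteed when $r\ge1$.

\begin{proposition}\label{atoms}
Suppose that the atoms of the law of $z$ have total mass $p$, and that $N/T\to r<p$. Then some estimator has $q_0\to1$ in probability, uniformly in $D$.
\end{proposition}

For the law $p\,\delta_0+(1-p)\,\mathcal N(0,\frac1{1-p})$ both statements apply. The minimax error equals $1$ for $r<p$ and $1/(1-r)$ for $r>r_*$, so it has a second singular point inside $(0,1)$. For factors equal to $\pm1$ it equals $1$ for all $r<1$, so some hypothesis on the law is needed in Theorem~\ref{main}.

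We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $M^+$ for the pseudoinverse, $h$ for differential entropy, and $\gamma$ for the standard Gaussian law on any space of matrices. Time series are row vectors. We use the Marchenko--Pastur law and the Bai--Yin theorem \cite{BY}. The latter says that an $n\times T$ matrix of i.i.d.\ centred entries with variance $\sigma^2$ and finite fourth moment, with $n/T\to\rho<1$, has all its singular values in $\sigma\sqrt T\,[1-\sqrt\rho-o(1),\,1+\sqrt\rho+o(1)]$ with probability tending to one. Together they show that for $\sigma=1$ the pseudoinverse has squared Frobenius norm $n/(T-n)+o_P(1)$.

The last assertion of Theorem~\ref{main} is known, and we recall why. In the variable $v=D^\top w$ the constraints read $C^\top v=c$, where $C$ has one or two orthonormal columns. With $S=ZZ^\top/T$, the sample optimum is $\hat v=S^{-1}C(C^\top S^{-1}C)^{-1}c$, and $q_0=|\hat v|^2/|c|^2$. By \cite[Theorem 1]{BMP}, the spectral measure of $S$ at any deterministic unit vector tends to the Marchenko--Pastur law. With the Bai--Yin theorem this gives $C^\top S^{-1}C\to(1-r)^{-1}I$ and $C^\top S^{-2}C\to(1-r)^{-3}I$ along every sequence of matrices $C$. Hence $q_0\to1/(1-r)$ uniformly.

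\section{Sensitivity to noise of an arbitrary estimator}

\subsection{The least favourable mixing matrices}

After a linear change of asset coordinates, $\mathcal W$ is $\{w_N=1\}$ or $\{w_{N-1}=1,\,w_N=0\}$. In the second case, let the last asset equal the last factor and let the other assets depend only on the other factors. This gives the first case, with $N-1$ assets and a randomized estimator. So we assume that the constraint is $w\cdot e=1$, where $e=e_N$.

Let $r>1/2$ and $q<1/(1-r)$. Choose $\ell_0\in(0,1-r)$ with $q<1/(1-r+\ell_0)$, and put
\[
k=T-N,\qquad n=N-k,\qquad m=T-n=2k,\qquad \ell=\lfloor\ell_0T\rfloor .
\]
All of these are of order $T$. Let $U$ consist of the first $n$ rows of $Z$, and $Z_1$ of the last $k$. Let $O$ be an independent Haar matrix in $SO(k)$, and put $G=OZ_1$. Let $P$ be the orthogonal projection onto $\ker U\subset\R^T$. Split $H=GP$ into its first $k-\ell$ rows $H_1$ and its last $\ell$ rows $H_2$, and define
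\[
\Delta=GU^+,\qquad \Gamma=H_2H_1^+,\qquad
L=\begin{pmatrix}I&0\\-\Gamma&I\end{pmatrix},\qquad
\tilde D=\begin{pmatrix}I&0\\-L\Delta&L\end{pmatrix}.
\]
Blockwise Gram--Schmidt orthogonalization of the time series gives
\[
\tilde X=\tilde D\begin{pmatrix}U\\G\end{pmatrix}=\begin{pmatrix}U\\H_1\\H_2-\Gamma H_1\end{pmatrix}.
\]
The true covariance matrix of these new assets is $\tilde\Sigma=\tilde D\tilde D^\top$. The following reduction is a form of the Hunt--Stein argument \cite{BM}.

\begin{lemma}\label{HS}
We have $\sup_{\hat w}\inf_D\P(q_0\le q)\le\sup_{\tilde w}\P(\tilde w^\top\tilde\Sigma\tilde w\le q)$, where $\tilde w$ runs over the measurable functions of $\tilde X$ with $\tilde w\cdot e=1$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the group of block lower triangular matrices with identity diagonal blocks of sizes $n$, $k-\ell$ and $\ell$. It contains $\tilde D$, and its elements fix $e$. Being nilpotent, it is amenable. So it carries probability measures $\nu_i$ whose total variation distance from each fixed right translate tends to $0$ as $i\to\infty$.

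Draw $B$ from $\nu_i$ independently, and take $D=B\diag(I_n,O)$. Then $\Sigma=BB^\top$, and the optimal variance is $1$. We have $X=B_*\tilde X$ with $B_*=B\tilde D^{-1}$. The vector $\tilde w=B_*^\top\hat w(B_*\tilde X)$ satisfies $\tilde w\cdot e=1$ and $q_0=\tilde w^\top\tilde\Sigma\tilde w$. As $i\to\infty$ with $N$ fixed, the law of $(B_*,U,G)$ approaches that of the independent combination $(B,(U,G))$ in total variation. Conditioning on $B$ and on the randomization of $\hat w$ proves the claim.
\end{proof}

It remains to show that $\Delta$ and $\Gamma$ are as unpredictable from $\tilde X$ as they are for Gaussian factors.

\subsection{Averaging over the rotation}

We use the following estimate \cite[Proposition 2]{PW}. If $V=M+\sigma\Xi$, with $\Xi$ standard Gaussian and independent of $M$, and $\psi$ is minus the logarithm of the density of $V$, then
\begin{equation}\label{grad}
\|\nabla\psi(x)\|_F\le\sigma^{-2}\big(3\|x\|_F+4\E\|M\|_F\big).
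\end{equation}
For any other random matrix $V'$, Gibbs' inequality gives $h(V')\le\E\psi(V')$. If $\sigma$ is fixed and $\E\|V\|_F^2$ and $\E\|V'\|_F^2$ are $O(k^2)$, it follows that for every coupling
\begin{equation}\label{cont}
h(V')-h(V)\le\E\psi(V')-\E\psi(V)\le O(k)\,\big(\E\|V-V'\|_F^2\big)^{1/2}.
\end{equation}

\begin{proposition}\label{hide}
Let $c_0=10^{-5}$ and $T=O(k)$. Let $s,s^\circ$ be random vectors with values in a set $\mathcal T\subset\{\zeta\in\R^T:|\zeta|^2\le c_0k\}$. Assume that
\begin{align}
&\E e^{u\,s\cdot\zeta},\ \E e^{u\,s^\circ\cdot\zeta}\le e^{c_0ku^2}&&\text{for all }\zeta\in\mathcal T,\ u\in\R,\label{subg}\\
&\sup_{\zeta\in\mathcal T}\big|\E e^{ix\,s\cdot\zeta/\sqrt k}-\E e^{ix\,s^\circ\cdot\zeta/\sqrt k}\big|\to0&&\text{for every }x\in\R.\label{clt}
\end{align}
Let $S$, $S^\circ$ and $\Xi$ have $k$ i.i.d.\ rows distributed as $s$, $s^\circ$ and $\mathcal N(0,I-\Lambda)$, where $0\preceq\Lambda\preceq I/2$. Let these matrices and the Haar matrix $O$ be independent. Then
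\[
h(OS+\Xi)\ge h(OS^\circ+\Xi)-o(k^2).
\]
\end{proposition}

\begin{proof}
By \eqref{cont}, setting the last row of $S$ and of $S^\circ$ to zero changes the entropies by $O(k^{3/2})$. Let $S_j$ have rows $1,\dots,j$ taken from $S$, rows $j+1,\dots,k-1$ taken from $S^\circ$, and last row zero. Put $V_j=OS_j+\Xi$, and let $\psi$ be minus the logarithm of its density. By Gibbs' inequality it suffices to prove that
\begin{equation}\label{step}
\E\psi(V_{j-1})-\E\psi(V_j)=o(k)\qquad\text{uniformly in }1\le j<k.
\end{equation}

\emph{Conditioning.} Write $\Xi=\Xi_0+\frac12\Xi_1+\frac12\Xi_2$ with independent Gaussian terms, $\Xi_1$ and $\Xi_2$ being standard. Let $S_-$ be $S_j$ with row $j$ set to zero. Let $F\subset\R^k$ be spanned by the left singular vectors of $S_-$ whose squared singular values exceed $2c_0k$. Since $\|S_-\|_F^2\le c_0k^2$, we have $\dim F\le k/2$. Also $F$ is orthogonal to $e_j$ and $e_k$. Project the columns of $S_-$ onto $F^\perp$ and call the result $S_\flat$. Then $\|S_\flat\|^2\le2c_0k$, and rows $j$ and $k$ of $S_\flat$ vanish.

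Let $\mathcal G$ be generated by $S_-$, $\Xi_0$, the restriction $O|_F$, and $Y=OS_\flat+\frac12\Xi_1$. With $o=Oe_j$ we have
\[
V_j=Y_0+o\,s+\tfrac12\Xi_2,\qquad V_{j-1}=Y_0+o\,s^\circ+\tfrac12\Xi_2 .
\]
Here $Y_0$ is $\mathcal G$-measurable, the products $o\,s$ and $o\,s^\circ$ have rank at most one, and $s,s^\circ,\Xi_2$ are independent of $\mathcal G$ and $O$.

\emph{The column $o$ stays spread out.} Given $\mathcal G$, the matrix $O$ lies in a coset of $SO(k')$, where $k'=\dim F^\perp\ge k/2$. Since $\|OS_\flat\|_F$ does not depend on $O$, its density with respect to Haar measure is proportional to $e^{\Tr M^\top O}$, with $M=4YS_\flat^\top$. Except with probability $e^{-k/2}$,
\[
\|M\|\le4\|S_\flat\|^2+2\|\Xi_1S_\flat^\top\|\le8c_0k+6\sqrt k\,\sqrt{2c_0k}\le k/20 .
\]
By \eqref{grad}, the $\mathcal G$-measurable event $\|M\|>k/20$ contributes an exponentially small amount to \eqref{step}. We work on its complement.

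In the Frobenius metric $SO(k')$ has Ricci curvature $(k'-2)/4$, and the Hessian of $\Tr M^\top O$ has norm at most $\|M\|$. The Bakry--\'Emery criterion \cite[Sec.~4.4]{AGZ} therefore applies with curvature $k/16$ for large $k$. It gives $\E[e^{\lambda(\phi-\E[\phi|\mathcal G])}\mid\mathcal G]\le e^{8\lambda^2/k}$ for every $1$-Lipschitz function $\phi$ of $O$. Changing the signs of columns $j$ and $k$ of $O$ preserves the conditional law, so $\E[o\mid\mathcal G]=0$. The overlap $\rho=o\cdot o'$ of two conditionally independent replicas thus satisfies
\begin{equation}\label{overlap}
\E[e^{\lambda\rho}\mid\mathcal G]\le e^{8\lambda^2/k},\qquad\text{and hence}\qquad \E[e^{k\rho^2/64}\mid\mathcal G]\le\sqrt2 .
\end{equation}

\emph{The replacement.} Fix $\mathcal G$. Let $\mathcal L$ and $\mathcal L^\circ$ be the densities of $o\,s+\frac12\Xi_2$ and $o\,s^\circ+\frac12\Xi_2$ with respect to the law of $\frac12\Xi_2$. The densities of two Gaussian shifts $a,a'$ have inner product $e^{4\Tr a^\top a'}$ in $L^2$ of that law. Hence
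\[
\|\mathcal L-\mathcal L^\circ\|_2^2=\E\big[\Phi(\rho,s)-\Phi(\rho,s^\circ)\mid\mathcal G\big],\qquad
\Phi(\rho,\zeta)=\E e^{4\rho\,s\cdot\zeta}-\E e^{4\rho\,s^\circ\cdot\zeta},
\]
where $\rho$ and $\zeta$ are held fixed in the definition of $\Phi$. By \eqref{subg}, the variables $s\cdot\zeta/\sqrt k$ and $s^\circ\cdot\zeta/\sqrt k$ are uniformly sub-Gaussian. By \eqref{clt}, they have the same subsequential limits along any sequence $\zeta\in\mathcal T$. So $\Phi\to0$ uniformly over $\zeta\in\mathcal T$ and bounded $\sqrt k\rho$. Moreover $|\Phi|\le e^{16c_0k\rho^2}$, which is bounded in $L^2$ by \eqref{overlap}. Therefore $\|\mathcal L-\mathcal L^\circ\|_2\to0$, uniformly in $j$ and in the conditioning.

Since $\mathcal L-\mathcal L^\circ$ has mean zero, the Cauchy--Schwarz inequality, the Gaussian Poincar\'e inequality and \eqref{grad} give
\[
\big|\E[\psi(V_j)-\psi(V_{j-1})\mid\mathcal G]\big|
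\le\|\mathcal L-\mathcal L^\circ\|_2\operatorname{Var}\big(\psi(Y_0+\tfrac12\Xi_2)\mid\mathcal G\big)^{1/2}
\le o(1)\,(\|Y_0\|_F+k).
\]
As $\E\|Y_0\|_F=O(k)$, this proves \eqref{step}.
\end{proof}

\subsection{The kernel of the first block}

Proposition~\ref{hide} needs a dominant Gaussian component, which a factor satisfying \eqref{hyp} need not have. The projection $P$ creates one by averaging out the volatilities. Put $\bar\tau=\E\tau$ and $\Theta=\diag(\tau_t-\bar\tau)_{t\le T}$, where the $\tau_t$ are i.i.d.\ copies of $\tau$, independent of $U$.

\begin{lemma}\label{kernel}
There is an $\varepsilon_0>0$, depending only on $\eta$, $b$ and the law of $z$, with the following property. If $m/T\to\varepsilon\in(0,\varepsilon_0)$, then for some $c>0$, with probability tending to one,
\[
\P\big(\|P\Theta P\|>\eta/2\mid U\big)\le e^{-cT}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\eta/(8b)$. We first find $\beta>0$, not depending on $\varepsilon$, such that with probability tending to one
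\begin{equation}\label{spread}
\sum_{t\in J}v_t^2\le\theta\qquad\text{for all unit }v\in\ker U\text{ and all }|J|\le\beta T.
\end{equation}
Write $U=U_1+U_2$, where $U_1$ keeps the entries of absolute value at most $L_0$. Put $R=(I+U_1^\top U_1/(\lambda T))^{-1}$. The law of $z$ is symmetric, so invariance under signed permutations of the columns gives $\E R=\varrho I$. The Marchenko--Pastur law of ratio one has no atom at zero. We can therefore choose $\lambda$ small, and then $L_0$ large, so that $\varrho\le\theta/8$ for all small $\varepsilon$ and large $T$. Increasing $L_0$, we also have $\|U_2\|^2\le\lambda T$ with probability tending to one. On that event a unit vector $v\in\ker U$ has $vR^{-1}v^\top\le2$. By the Cauchy--Schwarz inequality, the sum in \eqref{spread} is then at most $2\|R_{JJ}\|$.

Fix a unit vector $x$. Deleting a row $u$ of $U_1$ changes $xRx^\top$ by at most $(uR'x^\top)^2/(\lambda T)$, where $R'$ is independent of $u$ and $\|R'\|\le1$. The martingale that reveals the rows of $U_1$ one at a time thus has increments of conditional sub-exponential norm $O(L_0^2/(\lambda T))$. Bernstein's inequality gives $\P(|xRx^\top-\varrho|>\theta/8)\le2e^{-c_1T}$, with $c_1$ independent of $\varepsilon$. Take a union bound over the sets $J$ and over $1/4$-nets of size $9^{|J|}$. For small $\beta$ we obtain $\|R_{JJ}\|\le\varrho+\theta/4$ for all $|J|\le\beta T$, and \eqref{spread} follows.

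Now fix $U$ of full rank satisfying \eqref{spread}, and a unit vector $v\in\ker U$. The coordinates with $v_t^2>1/(\beta T)$ contribute at most $b\theta$ to $|v\Theta v^\top|$. By Hoeffding's inequality, the others contribute more than $b\theta$ with probability at most $2e^{-2\theta^2\beta T}$. A $1/4$-net of $9^m$ points in $\ker U$ now gives $\|P\Theta P\|\le4b\theta=\eta/2$. The failure probability is exponentially small if $\varepsilon\ln9<2\theta^2\beta$.
\end{proof}

Since $m/T\to2(1-r)$, we set $r_*=\max(1/2,\,1-\varepsilon_0/2)$ and assume from now on that $r>r_*$.

We also need the diagonal of $P$. Let $u_t$ be column $t$ of $U$, and let $U_{-t}$ consist of the other columns. With probability tending to one, $P_{tt}=(1+u_t^\top(U_{-t}U_{-t}^\top)^{-1}u_t)^{-1}$. The quadratic form concentrates around $\Tr(U_{-t}U_{-t}^\top)^{-1}=n/m+o_P(1)$, so $P_{tt}=m/T+o_P(1)$. By exchangeability, $\sum_tP_{tt}^2=m^2/T+o_P(T)$.

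There are thus sets of matrices $U$, of probability tending to one, on which the following hold uniformly:
\begin{itemize}
\item the conclusion of Lemma~\ref{kernel};
\item $\sum_tP_{tt}^2=m^2/T+o(T)$;
\item $U$ has full rank, $\|U^+\|=O(k^{-1/2})$ and $\|U^+\|_F^2=n/m+o(1)$;
\item with conditional probability tending to one, all singular values of $Z$ lie between two fixed positive multiples of $\sqrt T$.
\end{itemize}
It suffices to bound the right side of Lemma~\ref{HS} conditionally on an arbitrary sequence of such $U$. \emph{In the next two subsections $U$ is fixed in this way.}

\subsection{The rotated block is almost Gaussian}

Fix $\alpha\in(0,1-r)$ with $3b\sqrt\alpha\le\eta/2$, and define
\[
A=P+\alpha(I-P),\qquad V=GA+\Xi'(I-A^2)^{1/2},
\]
where $\Xi'$ is an independent standard Gaussian matrix. Thus $V$ consists of $VP=H$ and a very noisy copy of the rest of $G$. For large $T$,
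\begin{equation}\label{Adiag}
\Tr A\le3k,\qquad\sum_tA_{tt}^2\le10k^2/T .
\end{equation}

Represent the entries of $Z_1$ as in \eqref{hyp}. By Lemma~\ref{kernel} and the choice of $\alpha$, each row satisfies
\begin{equation}\label{goodrow}
\|A^{1/2}\Theta A^{1/2}\|\le\eta
\end{equation}
except with probability $e^{-cT}$. In any row where this fails, we replace all the $\tau_t$ by $\bar\tau$. The rows remain i.i.d., and $Z_1$ changes with probability $o(1)$. So we may prove the lower bound for the modified model, in which \eqref{goodrow} always holds.

\begin{proposition}\label{gauss}
If the absolute constant $\eta$ is small enough, then $\KL(V\|\gamma)=o(k^2)$.
\end{proposition}

\begin{proof}
Put $\Lambda=(\E y^2)A^2+\eta A$ and $C_\tau=A\Theta A+\eta A$. Both lie between $0$ and $2\eta A$. Since $\bar\tau=1-\E y^2$, we have
\[
A\diag(\tau_t)A+I-A^2=C_\tau+(I-\Lambda).
\]
Hence $V$ has the law of $OS_0+\Xi$, with $\Xi$ as in Proposition~\ref{hide}. The rows of $S_0$ are i.i.d.\ copies of $\mathbf yA+\omega$, where $\mathbf y=(y_t)$ and, given all the $(y_t,\tau_t)$, the vector $\omega$ is $\mathcal N(0,C_\tau)$. If these rows were copies of $s^G\sim\mathcal N(0,\Lambda)$, then $V$ would have law $\gamma$.

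We truncate both vectors. Let $\hat y_t=y_t\mathbf 1\{|y_t|\le T^{1/8}\}$ and $\hat s=\hat{\mathbf y}A+\omega$, and set
\[
\mathcal T=\Big\{\zeta:\ |\zeta|^2\le c_0k,\ \ \sum_t(\zeta A)_t^4\le c_0k^2/T\Big\},\qquad
\mathcal E=\Big\{\sum_t\hat y_t^4\le2\eta^2T\Big\},
\]
\[
s=\hat s\,\mathbf 1\{\hat s\in\mathcal T\}\mathbf 1_{\mathcal E},\qquad s^\circ=s^G\,\mathbf 1\{s^G\in\mathcal T\}.
\]

\emph{The truncations are negligible.} Let $\xi$ be any of $\hat{\mathbf y}A$, $\omega$ and $s^G$. Then $\E|\xi|^2\le2\eta\Tr A$ and $\E(\xi A)_t^4\le12\eta^2A_{tt}^2$, and for $\omega$ this holds conditionally on the $\tau_t$. The norms $|\xi|$ and $\|\xi A\|_4$ are convex $1$-Lipschitz functions of $\xi$. By the Gaussian and the convex Poincar\'e inequalities \cite[Ch.~3]{BLM}, their (conditional) standard deviations are $O(T^{1/8})$. This is negligible beside the thresholds in $\mathcal T$, which are of orders $T^{1/2}$ and $T^{1/4}$. By \eqref{Adiag}, for small $\eta$ both $\hat s$ and $s^G$ lie in $\mathcal T$ with probability tending to one. Also $\P(\mathcal E)\to1$ by the law of large numbers. Since $\E|\hat s|^4+\E|s^G|^4=O(k^2)$ and $\E(y_t-\hat y_t)^2\to0$, we get
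\begin{equation}\label{trunc}
\E|\mathbf yA+\omega-s|^2+\E|s^G-s^\circ|^2=o(k).
\end{equation}

\emph{Condition \eqref{subg}.} Let $\zeta\in\mathcal T$. Given all the $(|y_t|,\tau_t)$, the variable $\hat s\cdot\zeta$ is a sum of a Gaussian and of terms with independent random signs. It is therefore sub-Gaussian with variance
\[
\sigma^2=\sum_t\hat y_t^2(\zeta A)_t^2+\zeta C_\tau\zeta^\top .
\]
On $\mathcal E$, the Cauchy--Schwarz inequality gives $\sigma^2\le\eta(\sqrt{2c_0}+2c_0)k$, which is at most $2c_0k$ for small $\eta$. By symmetry $\E e^{u\,s\cdot\zeta}=\E\cosh(u\,s\cdot\zeta)$, and removing the indicator of $\{\hat s\in\mathcal T\}$ can only increase this. So \eqref{subg} holds for $s$. The same argument applies to $s^\circ$.

\emph{Condition \eqref{clt}.} We may ignore events of probability $o(1)$, including the modification of the $\tau_t$. Then
\[
\sigma^2=\sum_t(\hat y_t^2+\tau_t-\bar\tau)(\zeta A)_t^2+\eta\,\zeta A\zeta^\top
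\]
has mean $\zeta\Lambda\zeta^\top+o(k)$ and variance $O(\|\zeta A\|_4^4)=O(k)$. Each signed term in $\hat s\cdot\zeta$ has size at most $T^{1/8}\|\zeta A\|_4=o(\sqrt k)$. By the conditional central limit theorem, the characteristic function of $\hat s\cdot\zeta/\sqrt k$ is $\exp(-x^2\zeta\Lambda\zeta^\top/2k)+o(1)$, uniformly in $\zeta\in\mathcal T$. The first term is the characteristic function of $s^G\cdot\zeta/\sqrt k$.

Now \eqref{cont}, \eqref{trunc} and Proposition~\ref{hide} give
\[
h(V)\ge h(OS+\Xi)-o(k^2)\ge h(OS^\circ+\Xi)-o(k^2)\ge h(\gamma)-o(k^2).
\]
Finally, $\KL(V\|\gamma)=h(\gamma)-h(V)+\frac12(\E\|V\|_F^2-kT)$, and the last term is $o(1)$.
\end{proof}

\subsection{The out of sample error}

Call a random matrix $W$ \emph{unpredictable given $\mathcal F$, with strength $a$}, if
\begin{equation}\label{unp}
\frac1\ell\sum_{j=1}^\ell\Big(|u_j^\top Wx_j|+\big|u_j^\top(WW^\top-aI)x_j'\big|\Big)\to0\quad\text{in probability}
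\end{equation}
for all $\mathcal F$-measurable column vectors such that $\|(u_1,\dots,u_\ell)\|$, $\max_j|x_j|$ and $\max_j|x_j'|$ are $O_P(1)$.

\begin{lemma}\label{unpred}
Let $Y$ be a random matrix with both dimensions $O(k)$, such that $\|Y\|=O_P(\sqrt k)$ and $\E\KL(\operatorname{Law}(Y\mid\mathcal F)\,\|\,\gamma)=o(k^2)$. Let $K$ be $\mathcal F$-measurable, with $\|K\|=O_P(k^{-1/2})$. Then $W=YK$ is unpredictable given $\mathcal F$, with strength $\|K\|_F^2$.
\end{lemma}

\begin{proof}
Talagrand's inequality $W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)$ \cite{Tal} couples $Y$ with a standard Gaussian matrix $Y^\circ$, independent of $\mathcal F$, so that $\|Y-Y^\circ\|_F=o_P(k)$. For $W^\circ=Y^\circ K$, the expressions inside the absolute values in \eqref{unp} have conditional mean zero and conditional variance $O_P(1/k)$, uniformly in $j$. Both $W-W^\circ$ and $WW^\top-W^\circ W^{\circ\top}$ have Frobenius norm $o_P(\sqrt k)$. The claim follows because, for any matrix $M$,
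\[
\sum_j|u_j^\top Mx_j|\le\sqrt\ell\,\|M\|_F\,\|(u_1,\dots,u_\ell)\|\max_j|x_j| .\qedhere
\]
\end{proof}

We apply the lemma twice, using Proposition~\ref{gauss} and the chain rule for relative entropy.

First take $\mathcal F=\sigma(H)$, and let $Y$ consist of the coordinates of $V$ in an orthonormal basis of the row space of $U$. We find that
\[
VU^+=\alpha\Delta+\sqrt{1-\alpha^2}\;\Xi'U^+
\]
is unpredictable given $H$, with strength $a_1=\|U^+\|_F^2=n/m+o(1)$. The same holds for $\Xi'U^+$. Given $G$, the cross terms $u_j^\top\Delta(\Xi'U^+)^\top x_j'$ and $u_j^\top\Xi'U^+\Delta^\top x_j'$ are centred Gaussians of variance $O_P(1/k)$, since $\|\Delta\|=O_P(1)$. Expanding \eqref{unp} and dividing by $\alpha$ or $\alpha^2$, we conclude that \emph{$\Delta$ is unpredictable given $H$, with strength $a_1$}.

Next, $H$ itself, as a $k\times m$ matrix in a basis of $\ker U$, has relative entropy $o(k^2)$ with respect to $\gamma$. Take $\mathcal F=\sigma(\tilde X)$, which is generated by $H_1$ and the part of $H_2$ orthogonal to the rows of $H_1$. Let $Y$ consist of the coordinates of $H_2$ in an orthonormal basis of the row space of $H_1$. For a unit vector $x$, the norm $|x^\top H|$ is the distance from $x^\top OZ_1$ to the row space of $U$, so it is at least the smallest singular value of $Z$. Hence $\|H_1^+\|=O_P(k^{-1/2})$, and \emph{$\Gamma$ is unpredictable given $\tilde X$, with strength $a_2=\|H_1^+\|_F^2$}.

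By Talagrand's inequality, $H_1$ is within $o_P(k)$ of a Gaussian matrix in Frobenius norm. Its singular values therefore follow the Marchenko--Pastur law. With the bound on $\|H_1^+\|$ this gives $a_2=(k-\ell)/(m-k+\ell)+o_P(1)$. Consequently
\[
(1+a_1)(1+a_2)=\frac Tm\cdot\frac m{m-k+\ell}+o_P(1)\longrightarrow q_*:=\frac1{1-r+\ell_0}>q .
\]

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
We claim that every unit vector $x=x(\tilde X)$ satisfies
\begin{equation}\label{key}
x^\top\tilde\Sigma e-q_*\,x\cdot e\to0\quad\text{in probability.}
\end{equation}
Let $f_1,\dots,f_\ell$ be the coordinate vectors of the last block, viewed in $\R^N$, $\R^k$ or $\R^\ell$ as needed. Let $\Pi_j$ be the transposition that exchanges $f_j$ and $e$, and put $x_j=\Pi_j\,x(\Pi_j\tilde X)$. The law of $G$ is invariant under $\Pi_j$, which sends $(\tilde X,\tilde\Sigma)$ to $(\Pi_j\tilde X,\Pi_j\tilde\Sigma\Pi_j)$. So each of the variables $x_j^\top\tilde\Sigma f_j-q_*\,x_j\cdot f_j$ has the law of the left side of \eqref{key}. It suffices to show that the average of their absolute values tends to zero in probability.

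Split $x_j=(x_j^0,x_j^1,x_j^2)$ into the three blocks. Put $u_j=L^\top f_j$ and $x_j'=L^\top(x_j^1,x_j^2)$. These vectors are functions of $H$, and $\|L\|=O_P(1)$. From the form of $\tilde D$ and $L$,
\begin{align*}
x_j^\top\tilde\Sigma f_j&=-u_j^\top\Delta x_j^0+u_j^\top(I+\Delta\Delta^\top)x_j',\\
u_j^\top x_j'&=-f_j^\top\Gamma x_j^1+f_j^\top(I+\Gamma\Gamma^\top)x_j^2 .
\end{align*}
Up to errors whose average absolute value is $o_P(1)$, the first line equals $(1+a_1)\,u_j^\top x_j'$ and the second equals $(1+a_2)\,x_j\cdot f_j$. This proves \eqref{key}.

Let $\tilde w$ be as in Lemma~\ref{HS}. Applying \eqref{key} to $\tilde w/|\tilde w|$ and to $e$ gives
\[
\tilde w^\top\tilde\Sigma e=q_*+|\tilde w|\,o_P(1),\qquad e^\top\tilde\Sigma e=q_*+o_P(1).
\]
On the event $\tilde w^\top\tilde\Sigma\tilde w\le q$ we have $|\tilde w|\le\sqrt q\,\|\tilde D^{-1}\|=O_P(1)$. On that event the Cauchy--Schwarz inequality gives
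\[
q\ge\tilde w^\top\tilde\Sigma\tilde w\ge\frac{(\tilde w^\top\tilde\Sigma e)^2}{e^\top\tilde\Sigma e}=q_*+o_P(1).
\]
Since $q<q_*$, its probability tends to zero. The sequence of rules $\tilde w$ was arbitrary, so Lemma~\ref{HS} completes the proof.
\end{proof}

\subsection{The breakdown of the Gaussian law}

We now prove Proposition~\ref{atoms}. The idea is to recognize the factors among all vectors in the row space of $X$. It goes back to Odlyzko \cite{Odl} for $\pm1$ entries, and is used in \cite{SWW} for sparse ones.

\begin{proof}[Proof of Proposition~\ref{atoms}]
Choose $p'>r$ and a finite set $\mathcal S$ of atoms with total mass greater than $p'$. Let $\xi$ be the difference of two independent copies of $z$. Put $\kappa=\P(\xi=0)\in(0,1)$ and $\kappa'=\max_{x\ne0}\P(\xi=x)$. The masses of the atoms of $z$ cannot be periodic, so the Cauchy--Schwarz inequality gives $\kappa'<\kappa$. If the $\xi_i$ are i.i.d.\ copies of $\xi$ and $w$ has at least two nonzero entries, then conditioning on all but one of these terms gives
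\[
\P\Big(\sum_iw_i\xi_i=0\Big)\le\kappa_1:=\kappa^2+\kappa'(1-\kappa)<\kappa .
\]
Call a nonzero $v\in\R^T$ \emph{admissible} if at least $p'T$ of its coordinates lie in $\mathcal S$, and $v_s=v_t$ for at least a fraction $(\kappa+\kappa_1)/2$ of the pairs $(s,t)$. By Hoeffding's inequality, all rows of $Z$ are admissible with probability tending to one.

Suppose that $w^\top Z$ is admissible. Let $I$ be the set of times at which its value lies in $\mathcal S$. Choose $J\subset I$, with $|J|\le N$, such that the columns of $Z$ in $J$ span those in $I$. There are at most $(1+2|\mathcal S|)^T$ choices of $I$, $J$ and the values on $I$. For each choice, select a solution of maximal support of the equations indexed by $J$, as a function of the columns in $J$. For the choice belonging to $w$, this solution satisfies all the equations indexed by $I$, and its support is at least as large as that of $w$. If that support exceeds $K$, the Kolmogorov--Rogozin inequality \cite{Ess} shows that each equation in $I\setminus J$ holds with conditional probability at most $C/\sqrt K$, independently. For a large constant $K$,
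\[
(1+2|\mathcal S|)^T(C/\sqrt K)^{p'T-N}\to0 .
\]
So, with probability tending to one, every $w$ with $w^\top Z$ admissible has at most $K$ nonzero entries.

The hyperplanes with $K$-sparse normal vectors cut out only polynomially many subsets of $T$ points. By the Vapnik--Chervonenkis inequality, their empirical frequencies converge uniformly to their probabilities. Hence the fraction of equal pairs in $w^\top Z$ is uniformly within $o_P(1)$ of $\P(\sum_iw_i\xi_i=0)$. It follows that $w$ has exactly one nonzero entry.

The admissible vectors in the row space of $X$ therefore determine the rows of $Z$, up to order and scale. Normalize them to have mean square one, collect them in a matrix $\hat Z$, and solve $X=\hat D\hat Z$. Then $\hat D\hat D^\top=D\diag(|Z_i|^2/T)D^\top$, where $Z_i$ is row $i$ of $Z$. The fourth moment is finite, so $\max_i\big||Z_i|^2/T-1\big|\to0$ in probability \cite[Lemma 2]{BY}. The portfolio that is optimal for $\hat D\hat D^\top$ thus has $q_0\to1$. None of the events used depends on $D$.
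\end{proof}

\section{Summary}

The law $q_0=1/(1-r)$ of \cite{VCK} was derived for Gaussian returns and the sample covariance matrix. We have shown that it is the exact minimax error on an interval $r_*<r<1$, when the expected returns are known and the fluctuations are unknown mixtures of i.i.d.\ factors satisfying \eqref{hyp}. This includes every Gaussian scale mixture with finite fourth moment. On that interval, any improvement on the sample portfolio at leading order must rest on prior restrictions on the mixing matrix. Further from the critical point the law can fail completely, as factors with atoms show, although the estimator we use there takes exponential time.

Two questions remain open. Our proof does not locate the smallest possible $r_*$; for Bernoulli--Gaussian factors we know only that it lies in $[p,1)$. We have also not proved Theorem~\ref{main} for general continuous laws, such as the uniform law, or for laws with infinite fourth moment.

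\end{document}
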